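\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\T}{\top}
\newcommand{\F}{\mathrm F}
\newcommand{\E}{\mathbb E}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator*{\argmin}{argmin}
\allowdisplaybreaks

\title{Implicit Bias of Decentralized Feature-Distributed Optimization:\\ Benign Overfitting in Dimension Four}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which model the ``all-for-one'' primal--dual algorithm of Ancelin, Bahmani, and Romberg learns when there are more features than samples. It selects an interpolant that depends on the communication graph and on which agent holds the responses. For independent Gaussian features we give a formula for the excess risk of this interpolant on general graphs. On a $D$-dimensional periodic lattice with one feature per agent, the interpolant is consistent for all square-summable parameters if and only if $D=4$. Below dimension four, the excess risk tends to $4/D-1$ times the noise variance. Above it, the noise is harmless, but the coefficients are shrunk by explicit factors. The same threshold holds for the spectral dimension of vertex-transitive graphs of bounded degree. In particular, the expanders in this class give inconsistent estimates.
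\end{abstract}

\section{Introduction}
Let $X=[X_1\ \dotsm\ X_m]\in\mathbb R^{n\times d}$ be a design matrix whose column blocks belong to $m$ agents. The agents sit at the vertices of a connected graph with Laplacian $L$, and the response vector $y\in\mathbb R^n$ is known to agent $1$ alone. Ancelin, Bahmani, and Romberg \cite{ABR21} gave a decentralized primal--dual algorithm for this setting. Without a regularizer, it solves
\begin{equation}\label{eq:ERM}
\min_{\theta\in\mathbb R^d}\ \frac1n\sum_{i=1}^n\ell_i\big((X\theta)_i\big)\,.
\end{equation}
We take each $\ell_i\colon\mathbb R\to\mathbb R$ to be convex with unique minimizer $y_i$, as for the squared, Huber, and absolute losses.

In the analysis of \cite{ABR21}, the graph determines how quickly the objective decreases. If $d>n$, however, \eqref{eq:ERM} has an affine space of minimizers, and the objective does not distinguish among them. Which one does the network select, and does it predict well?

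To study prediction, suppose that the rows of $X$ are independent $N(0,S)$ vectors with $S=\diag(s_1,\dotsc,s_d)$, and that
\[y=X\theta^\star+\xi\,,\]
where $\xi$ is independent of $X$, with mean zero and covariance $\nu^2I$. We write $\beta=S^{1/2}\theta^\star$, and $j(a)$ for the agent that owns feature $a\in[d]$. If $\theta^\infty$ is the limit of the algorithm, its \emph{excess risk} is
\[\mathcal E=\E\,\norm{S^{1/2}(\theta^\infty-\theta^\star)}^2\,.\]

Our answer is simplest on a periodic lattice of dimension $D$, with one standard Gaussian feature per agent and the responses at the origin. Fix $\theta^\star\in\ell^2(\mathbb Z^D)$, and let $n\to\infty$ with $2n\log^3n\le m\le n^{O(1)}$. We prove that
\begin{equation}\label{eq:headline}
\mathcal E\ \longrightarrow\
\begin{cases}
(4/D-1)\,\nu^2\,,& D\le4\,,\\[2pt]
\sum_{k\in\mathbb Z^D}\big(1-\mathcal I(k)/\mathcal I(0)\big)^2(\theta^\star_k)^2\,,& D\ge5\,,
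\end{cases}
\end{equation}
where $\mathcal I(k)$ is proportional to the expected number of intersections of two independent random walks started at $0$ and $k$. In dimension four the algorithm therefore fits the noise exactly and is still consistent. On the same data, the excess risk of the minimum-norm interpolant $X^\dagger y$ tends to $\norm{\theta^\star}^2$, which is that of the zero estimator.

Section~\ref{sec:algorithm} identifies the limit of the algorithm. Section~\ref{sec:risk} states the general risk formula and the threshold for vertex-transitive graphs. Section~\ref{sec:lattices} treats lattices, and the risk results are proved in Section~\ref{sec:proofs}.

\subsection{Related work}
The closest work is that of Hellkvist, \"Oz\c{c}elikkale, and Ahl\'en \cite{HOA20,HOA21}. They showed that the test error of the CoCoA algorithm with distributed features depends strongly on the sizes of the blocks, and can far exceed that of the centralized solution. In their setting every agent knows $y$ and communicates with a central node, so there is no graph to vary. To our knowledge, the effect of the graph on the selected interpolant has not been determined before. When the samples are distributed instead, any interpolating method whose iterates remain in the row space of $X$ returns $X^\dagger y$; see \cite{ZVM24} for local gradient descent. Explicit graph penalties that couple local least-squares models are analyzed in \cite{STJ26}.

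For the minimum-norm interpolant, conditions for benign overfitting are given in \cite{BLLT20}, and precise risk formulas in \cite{HMRT22,CM24,MS24}. Mallinar et al.\ \cite{MSA+22} call overfitting \emph{tempered} when the excess risk has a finite positive limit. Their constant for kernel eigenvalues decaying as $i^{-4/D}$ agrees with the first line of \eqref{eq:headline}. A change of variables extends such results to any fixed quadratic norm. The norm that arises here depends on the design, so that reduction is unavailable.

Our fixed-point equation is of the type known for sample covariance matrices with independent, differently distributed columns. See Louart \cite{Lou21}, who also treats products of resolvents by differentiation, and \cite{TCT20} for an application to multi-task learning. The leave-one-out method we use is classical \cite{SB95}. The additional difficulty here is that there is no ridge term, the number of blocks exceeds their size, and the matrix to be inverted can have polynomially small eigenvalues. We handle this by comparing it with the deterministic problems for a slightly larger and a slightly smaller sample size. The role of dimension four for intersections of random walks is also classical \cite{Law91}.

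\section{The limit of the primal--dual algorithm}\label{sec:algorithm}
Let $A$ be a matrix with $m$ rows such that the kernel of $Q=AA^\T$ consists of the constant vectors. With $\lambda=[\lambda_1;\dotsm;\lambda_m]\in\mathbb R^{mn}$, define
\[K=\frac1n\big[\,\diag(X_1,\dotsc,X_m)\quad A\otimes I\,\big]\,,\qquad F^*(\lambda)=\frac1n\sum_{i=1}^n\ell_i^*(\lambda_{1,i})\,.\]
The primal variable $x=[\theta;v]$ contains the parameters and the multipliers of the consensus constraint on $\lambda$. The Chambolle--Pock iterations for $\min_x\max_\lambda\lambda^\T Kx-F^*(\lambda)$, started at zero, are
\begin{equation}\label{eq:CP}
x_{t+1}=x_t-\tau K^\T\lambda_t\,,\qquad \lambda_{t+1}=\prox_{\sigma F^*}\big(\lambda_t+\sigma K(2x_{t+1}-x_t)\big)\,.
\end{equation}
The algorithm of \cite{ABR21} is the case $A=L$, for which $Q=L^2$. We also cover the variant with one multiplier per edge, in which $A$ is the signed incidence matrix and $Q=L$.

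\begin{prop}\label{prop:limit}
Suppose that $X$ has rank $n$ and $\tau\sigma\norm K^2<1$. Then the iterates $\theta_t$ and their temporal averages converge to
\begin{equation}\label{eq:bias}
\theta^\infty=\argmin_{\theta\colon X\theta=y}\ \norm\theta^2+\sum_{j,k=1}^m(e_j-e_1)^\T Q^\dagger(e_k-e_1)\,\langle X_j\theta_j,X_k\theta_k\rangle\,.
\end{equation}
Equivalently, with $H=Q\otimes I+\diag(X_1X_1^\T,\dotsc,X_mX_m^\T)$, the block of agent $j$ is
\begin{equation}\label{eq:limit}
\theta_j^\infty=X_j^\T(e_j\otimes I)^\T H^{-1}(e_1\otimes y)\,.
\end{equation}
\end{prop}
\begin{proof}
We have $H=n^2KK^\T$. A vector in its kernel has equal blocks that are annihilated by $X^\T$, so $H$ is invertible. The primal objective is infinite unless blocks $2,\dotsc,m$ of $nKx$ vanish, in which case it is the average loss of the first block. Its minimizers are therefore the solutions of $nKx=e_1\otimes y$, and each forms a saddle point with $\lambda=0$.

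In finite dimensions, if a saddle point exists and $\tau\sigma\norm K^2<1$, then \eqref{eq:CP} converges to a saddle point \cite[Theorem 1]{CP11}. Every $x_t$ lies in the range of $K^\T$. Hence the limit is the minimum-norm solution $nK^\T H^{-1}(e_1\otimes y)$, which gives \eqref{eq:limit}. For a given $\theta$ with $X\theta=y$, the constraint on $v$ reads $(A\otimes I)v=\sum_j(e_1-e_j)\otimes X_j\theta_j$. Minimizing $\norm v^2$ gives \eqref{eq:bias}.
\end{proof}

The step sizes of \cite{ABR21} are covered, since they satisfy $\tau\sigma\le n^2/(\norm X+\norm L)^2$, whereas $n^2\norm K^2\le\norm X^2+\norm L^2$. The limit depends on neither the loss nor the step sizes. The second term of \eqref{eq:bias} charges the agents for transporting their predictions to agent $1$.

\section{Risk guarantees}\label{sec:risk}
We first define the deterministic quantities that describe the risk. For $x\in\mathbb R^d$, let $W(x)=\sum_ax_ae_{j(a)}e_{j(a)}^\T$. For a real number $0<N<d$, let $w(N)\in(0,\infty)^d$ be the fixed point of the map $T_N$ given by
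\begin{equation}\label{eq:fixed}
\frac1{T_N(x)_a}=\frac1{s_a}+N\,e_{j(a)}^\T\big(Q+W(x)\big)^{-1}e_{j(a)}\,.
\end{equation}
Set $w=w(n)$ and
\[g=\big(Q+W(w)\big)^{-1}\,,\qquad h_a=nw_a\,g_{1,j(a)}\,,\qquad\Lambda=ng_{11}\max_aw_a\,.\]
Finally, let the $m\times m$ matrix $\Gamma$ solve the linear equation
\begin{equation}\label{eq:Gamma}
\Gamma=n\,g\Big(\sum_aw_a^2\big(1+\Gamma_{j(a),j(a)}\big)e_{j(a)}e_{j(a)}^\T\Big)g\,.
\end{equation}

With $\rho=\log^3n$ and a constant $C_0$, we assume that the problem is overparameterized and of polynomial size,
\begin{equation}
d\ge2n\rho\,,\qquad \max\big\{m,\ d,\ \norm Q,\ \norm{Q^\dagger},\ \norm S,\ \norm{S^{-1}}\big\}\le n^{C_0}\,.\tag{size}\label{eq:size}
\end{equation}
We also assume that the fixed point does not change abruptly with the sample size,
\begin{equation}
\kappa:=\max_a\frac{w_a(n/\rho)}{w_a(n\rho)}\le\log^{C_0}n\,.\tag{regularity}\label{eq:regular}
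\end{equation}
This condition is verified for all the graph families treated below. Lemma~\ref{lem:fixed} shows that $w(N)$ and $\Gamma$ exist and are unique, and that $\Gamma\succeq0$.

\begin{thm}\label{thm:main}
Suppose that \eqref{eq:size} and \eqref{eq:regular} hold, and define
\begin{equation}\label{eq:formula}
\mathsf E=\nu^2\Gamma_{11}+\sum_{a=1}^d\beta_a^2\Big[(1-h_a)^2+(e_1-h_ae_{j(a)})^\T\Gamma(e_1-h_ae_{j(a)})\Big]\,.
\end{equation}
For all $n$ larger than a constant that depends only on $C_0$,
\[|\mathcal E-\mathsf E|\le\frac{1+\Lambda}{n^{1/5}}\big(\nu^2+\norm\beta^2\big)\,,\qquad|\E\theta_a^\infty-h_a\theta_a^\star|\le\frac{1+\Lambda}{n^{1/5}}\,|\theta^\star_a|\quad\text{for }a\in[d]\,.\]
\end{thm}

Thus $h_a$ is the fraction of coefficient $a$ that the network learns, and $\Gamma_{11}$ is the factor by which it amplifies the noise. For a single agent we have $Q=0$, and \eqref{eq:formula} reduces to the known formula for ridgeless regression \cite{HMRT22,CM24}.

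To see how the graph enters, consider unweighted, connected, vertex-transitive graphs of bounded degree with $2n\rho\le m\le n^{C_0}$. Let each agent own one feature, with a common variance $s\in[n^{-C_0},n^{C_0}]$. Let $\mu$ be the empirical distribution of the eigenvalues of $L$. We say that a family of graphs has \emph{dimension at least $D>0$} if
\[\mu\big((0,\lambda]\big)\le C\lambda^{D/2}\qquad\text{for all }\lambda>0\,,\]
and \emph{dimension $D$} if, in addition, $\mu([0,\lambda])\ge c\lambda^{D/2}$ for $\lambda\le1$. Here and below, the positive constants $c$ and $C$ may depend on the family and on $C_0$. We write $\dist(k)$ for the graph distance from agent $k$ to agent $1$, and $\varepsilon_n=2n^{-1/5}(\nu^2+\norm\beta^2)$.

\begin{thm}\label{thm:dimension}
In this setting, let $Q=L^r$ with $r\in\{1,2\}$, and let $n$ be sufficiently large.
\begin{enumerate}
\item[(i)] If the family has dimension $D<2r$, then $\mathcal E\ge c\min\{\nu^2,\norm\beta^2\}-\varepsilon_n$.
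\item[(ii)] If the family has dimension $D=2r$ and $s=1$, then
\[\frac{c\,\nu^2}{\log n}-\varepsilon_n\le\mathcal E\le C\,\frac{\nu^2+\norm\beta^2}{\log n}+C\sum_k\beta_k^2\min\Big\{1,\frac{\log^2(2+\dist(k))}{\log^2n}\Big\}\,.\]
\item[(iii)] If the family has dimension at least $D>2r$, then $\mathcal E\ge c\sum_{k\ne1}\beta_k^2-\varepsilon_n$.
\end{enumerate}
\end{thm}

The critical dimension is four for the algorithm of \cite{ABR21} and two for the edge variant. Two equivalent ways of writing the consensus constraint thus lead to different statistical behavior. At the critical dimension, every bounded signal supported within distance $n^{o(1)}$ of agent $1$ is recovered.

Expanders are singled out in \cite{ABR21} for their good convergence bounds. They have dimension at least $D$ for every $D$, so those in our class fall under (iii) and are inconsistent even without noise. Giving all edges a common weight $t$ multiplies $Q$ by $t^r$, which affects the risk exactly as dividing $s$ by $t^r$ with $\beta$ fixed. Since (i) and (iii) are uniform in $s$, no polynomial rescaling of the edge weights removes either obstruction.

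These results have several limitations. The features are independent and Gaussian, and \eqref{eq:size} excludes the regime in which $d$ is proportional to $n$. We describe the limit of the unregularized algorithm, and do not treat early stopping. Finally, the advantage over $X^\dagger y$ in (ii) relies on the signal lying near agent $1$, and the rate is only logarithmic.

\section{Exact limits on lattices}\label{sec:lattices}
Fix a finite symmetric generating set $\mathcal N\subset\mathbb Z^D\setminus\{0\}$ of $\mathbb Z^D$, and consider its Cayley graph on $(\mathbb Z/M\mathbb Z)^D$. For example, the eight-neighbor set in $\mathbb Z^2$ gives the periodic version of the lattice in the experiments of \cite{ABR21}. We identify the $m=M^D$ agents with the integer points of $(-M/2,M/2]^D$ and place the responses at $0$. The eigenvalues of $L$ are
\[\lambda(\zeta)=\sum_{k\in\mathcal N}\big(1-\cos(k^\T\zeta)\big)\,,\qquad\zeta\in\tfrac{2\pi}M\mathbb Z^D\cap(-\pi,\pi]^D\,.\]

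\begin{thm}\label{thm:lattice}
Let each agent own one feature of variance $1$, and let $\theta^\star$ be the restriction of a fixed element of $\ell^2(\mathbb Z^D)$. Fix $\nu$, and let $Q=L^r$ with $r\in\{1,2\}$. As $n\to\infty$ with $2n\rho\le m\le n^{C_0}$,
\[
\mathcal E\longrightarrow
\begin{cases}
(2r/D-1)\,\nu^2\,,&D\le2r\,,\\[2pt]
\sum_k\big(1-\mathcal I(k)/\mathcal I(0)\big)^2(\theta_k^\star)^2\,,&D>2r\,,
\end{cases}
\qquad\text{where}\quad\mathcal I(k)=\int_{[-\pi,\pi]^D}\frac{\cos(k^\T\zeta)}{\lambda(\zeta)^r}\,\mathrm d\zeta\,.
\]
\end{thm}

Taking $r=2$ gives \eqref{eq:headline}. In dimensions one to four the limits are $3\nu^2$, $\nu^2$, $\nu^2/3$, and $0$. For $D>2r$ we have $\mathcal I(k)<\mathcal I(0)$ whenever $k\ne0$, so the limit is positive unless the entire signal belongs to the agent with the responses. For $r=1$ the learned fraction $\mathcal I(k)/\mathcal I(0)$ is the probability that a random walk from the origin ever visits $k$.

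\section{Proofs of the theorems}\label{sec:proofs}
Sections~\ref{sec:setup}--\ref{sec:assemble} prove Theorem~\ref{thm:main}, and Section~\ref{sec:transitive} deduces Theorems~\ref{thm:dimension} and~\ref{thm:lattice}. The deterministic facts about \eqref{eq:fixed} are collected in Lemma~\ref{lem:fixed} at the end.

\subsection{Normalization and conventions}\label{sec:setup}
We change basis so that $g$ becomes the identity. Put $u_a=g^{1/2}e_{j(a)}$ and $u_0=g^{1/2}e_1$. Through Section~\ref{sec:assemble}, the symbols $Q$, $W(x)$, and $\Gamma$ stand for $g^{1/2}Qg^{1/2}$, $\sum_ax_au_au_a^\T$, and $g^{-1/2}\Gamma g^{-1/2}$. Equation \eqref{eq:fixed} keeps its form with $u_a$ in place of $e_{j(a)}$, and
\begin{equation}\label{eq:normal}
Q+W(w)=I\,,\qquad 1/w_a=1/s_a+n\norm{u_a}^2\,.
\end{equation}
We repeatedly use the consequences $W(w)\preceq I$ and $nw_a\norm{u_a}^2\le1$. With $\omega=n\max_aw_a$, we have $\Lambda=\omega\norm{u_0}^2$.

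Write column $a$ of $X$ as $\sqrt{s_a}\,z_a$, where $z_a\sim N(0,I_n)$, and let $\Phi$ have columns $\phi_a=u_a\otimes z_a$. Define
\[R=(Q\otimes I+\Phi S\Phi^\T)^{-1}\,,\qquad B[q]=S\Phi^\T R(q\otimes I)\quad\text{for }q\in\mathbb R^m\,.\]
Then \eqref{eq:limit} says that $S^{1/2}\theta^\infty=B[u_0]y$. Let $R_a$ be $R$ with feature $a$ omitted, and let $\hat w_a=(1/s_a+\phi_a^\T R_a\phi_a)^{-1}$. The Sherman--Morrison formula gives
\begin{equation}\label{eq:SM}
R=R_a-\hat w_aR_a\phi_a\phi_a^\T R_a\,,\qquad s_a\phi_a^\T R=\hat w_a\phi_a^\T R_a\,.
\end{equation}
For an $mn\times mn$ matrix $M$, let $M[p,q]=(p\otimes I)^\T M(q\otimes I)$. Define the $m\times m$ matrix $\langle M\rangle$ by $p^\T\langle M\rangle q=n^{-1}\tr M[p,q]$. This normalized partial trace preserves the semidefinite order and does not increase the operator norm. We set $\hat g=\langle R\rangle$.

An event has \emph{overwhelming probability} if its complement has probability $O(n^{-C})$ for every $C$. We use the standard notation of stochastic domination: $Y\prec Y'$, or $Y=O_\prec(Y')$, means that $\norm Y\le n^\epsilon Y'$ with overwhelming probability for every $\epsilon>0$. All such bounds are uniform in indices and deterministic vectors, so by \eqref{eq:size} they hold for all $a$ simultaneously. If $z\sim N(0,I_n)$ is independent of a matrix $M$, the Hanson--Wright inequality gives
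\begin{equation}\label{eq:HW}
\norm{Mz}\prec\norm M_\F\,,\qquad z^\T Mz-\tr M\prec\norm M_\F\quad\text{(the latter for square $M$)}\,.
\end{equation}

We may take expectations of the bounds below, because every variable involved has polynomially bounded moments of each fixed order. To check this, note that $\norm g$, $\norm{g^{-1}}$, $w_a$, and $1/w_a$ are $n^{O(1)}$ by Lemma~\ref{lem:fixed}. It remains to bound $R_a$. In the original basis, suppose that $f=[f_1;\dotsm;f_m]$ satisfies $f^\T Hf\le1$, with column $a$ deleted from $X$. Then
\[\norm{f_j-f_1}^2\le2\norm{Q^\dagger}\,,\qquad\norm{X^\T f_1}\le1+\norm X_\F\sqrt{2\norm{Q^\dagger}}\,.\]
This bounds $\norm f$ in terms of the smallest singular value of $X$. That value has polynomially bounded inverse moments, since the diagonal entries of $(\sum_{b\ne a}z_bz_b^\T)^{-1}$ are reciprocals of $\chi^2_{d-n}$ variables.

\subsection{Upper and lower bounds for the resolvent}
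We show that, with overwhelming probability,
\begin{equation}\label{eq:apriori}
R\preceq R_b\preceq3\kappa I\quad\text{for all }b\in[d]\,,\qquad\hat g\succeq\frac1{2\kappa\rho}I\,.
\end{equation}
We use the following form of the matrix Chernoff bound \cite[Theorem 1.1]{Tro12}. If independent positive semidefinite $N\times N$ matrices have norms at most $\delta$, and the mean of their sum is at least $\frac23I$, then the sum is at least $\frac13I$ except with probability $Ne^{-1/(12\delta)}$. A deterministic positive semidefinite summand of any norm is allowed, as it can be split into small pieces.

In both applications, we replace by zero each entry of the $z_a$ whose square exceeds $\sqrt\rho$. With overwhelming probability this changes nothing. The new entries are independent and centered, with variance $1-o(1)$. We take $\delta=\rho^{-1/2}$, for which the Chernoff bound gives overwhelming probability.

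\subsubsection{Upper bound}
Let $t=w(n\rho)$ and $G=(Q+W(t))^{-1}$. Then $t_a\le s_a$ and $t_au_a^\T Gu_a\le1/(n\rho)$. Also $t\ge w/\kappa$, so $G\preceq\kappa I$. The matrix
\[(G^{1/2}\otimes I)\Big(Q\otimes I+\sum_{a\ne b}t_a\phi_a\phi_a^\T\Big)(G^{1/2}\otimes I)\]
has mean at least $(1-o(1))I$, and its random summands have norms at most $\rho^{-1/2}$. It is therefore at least $I/3$, which gives $R_b\preceq3G\otimes I\preceq3\kappa I$.

\subsubsection{Lower bound}
Now let $t=w(n/\rho)$, $G=(Q+W(t))^{-1}\succeq I/\kappa$, and $\Delta=\diag(t)$. This time we sum over the samples. Let $M_{ab}=\sqrt{t_at_b}\,u_a^\T Gu_b$, so that $0\preceq M\preceq I$, and let $Z_i=\diag(z_{1,i},\dotsc,z_{d,i})$. Then
\[\frac1\rho\,\Delta^{1/2}\big(\rho S^{-1}+\Phi^\T(G\otimes I)\Phi\big)\Delta^{1/2}=\Delta S^{-1}+\frac1\rho\sum_{i=1}^nZ_iMZ_i\,.\]
Before truncation, the mean of this matrix is $I$, by the fixed-point equation for $t$. After truncation, its random summands have norms at most $\rho^{-1/2}$. It is therefore at least $I/3$. Since $R^{-1}\preceq\rho\,G^{-1}\otimes I+\Phi S\Phi^\T$, the Woodbury identity yields
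\[\rho R\succeq G\otimes I-\frac3\rho\,(G\otimes I)\Phi\Delta\Phi^\T(G\otimes I)\,.\]
With overwhelming probability $\norm{z_a}^2\le2n$ for all $a$, and then $\langle\Phi\Delta\Phi^\T\rangle\preceq2W(t)\preceq2G^{-1}$. Hence $\rho\hat g\succeq(1-6/\rho)G$, which completes the proof of \eqref{eq:apriori}.

\subsection{Approximation of the resolvent}
\subsubsection{First order}
Define $\bar w_a=(1/s_a+nu_a^\T\hat gu_a)^{-1}$. By \eqref{eq:normal} and \eqref{eq:apriori}, we have $\bar w_a\prec w_a\prec\bar w_a$. The matrix $R_a-R$ has rank one and norm $O_\prec(1)$, so \eqref{eq:HW} gives $1/\hat w_a-1/\bar w_a\prec\sqrt n\norm{u_a}^2$. Thus
\begin{equation}\label{eq:what}
\hat w_a=\bar w_a\big(1+O_\prec(n^{-1/2})\big)\,.
\end{equation}
Fix $q\in\mathbb R^m$. By \eqref{eq:SM}, we have $(R_a-R)[u_a,q]=\hat w_aR_a[u_a,u_a]z_az_a^\T R_a[u_a,q]$. By \eqref{eq:HW}, its Frobenius norm is $O_\prec(n^{-1/2})\norm{R_a[u_a,q]}_\F$. Consequently,
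\begin{equation}\label{eq:loo}
\norm{R_a[u_a,q]-R[u_a,q]}_\F\prec n^{-1/2}\norm{R[u_a,q]}_\F\,.
\end{equation}
Combining \eqref{eq:HW}, \eqref{eq:what}, and \eqref{eq:loo} with the inequality $|\tr M|\le\sqrt n\norm M_\F$ for $n\times n$ matrices, we obtain
\begin{equation}\label{eq:term}
\hat w_az_a^\T R_a[u_a,q]z_a=n\bar w_au_a^\T\hat gq+w_a\delta_a\,,\qquad\delta_a\prec\norm{R[u_a,q]}_\F\,.
\end{equation}
By \eqref{eq:SM}, we have $I=(Q\otimes I)R+\sum_a\hat w_a\phi_a\phi_a^\T R_a$. Taking the partial trace and applying it to $q$ gives
\[q=\big(Q+W(\bar w)\big)\hat gq+\frac1n\sum_aw_a\delta_au_a\,.\]
Using $W(w)\preceq I$ twice,
\[\Big\lVert\sum_aw_a\delta_au_a\Big\rVert^2\le\sum_aw_a\delta_a^2\prec\sum_aw_a\norm{R[u_a,q]}_\F^2\le\norm{R(q\otimes I)}_\F^2\prec n\norm q^2\,.\]
We have shown that
\begin{equation}\label{eq:Dyson}
\big(Q+W(\bar w)\big)\hat gq=q+O_\prec(n^{-1/2}\norm q)\,.
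\end{equation}
Since $\norm{(Q+W(\bar w))^{-1}}\prec1$, the choice $q=u_a$ gives $\bar w_a=T_n(\bar w)_a(1+O_\prec(n^{-1/2}))$. Lemma~\ref{lem:fixed}(b), followed by \eqref{eq:Dyson} again, now yields
\begin{equation}\label{eq:first}
\bar w_a=w_a\big(1+O_\prec(n^{-1/2})\big)\,,\qquad\hat gq=q+O_\prec(n^{-1/2}\norm q)\,.
\end{equation}

\subsubsection{Second order}
For a symmetric matrix $M$, define
\[\mathcal S(M)=n\sum_aw_a^2(u_a^\T Mu_a)u_au_a^\T\,,\qquad\text{and let}\quad\Omega=\frac n\omega\sum_aw_a^2u_au_a^\T\,.\]
Then $\norm{\mathcal S(M)}\le\norm M$ and $0\preceq\Omega\preceq I$. By \eqref{eq:Gamma}, the matrix $\Theta=\Gamma/\omega$ solves $\Theta=\Omega+\mathcal S(\Theta)$. We compare it with $\hat\Theta=\langle R(\Omega\otimes I)R\rangle$, which has norm $O_\prec(1)$.

Let $\eta=n^{-1/4}$, and mark with a prime the random quantities obtained when $Q$ is replaced by $Q+\eta\Omega$. The resolvent expansion and \eqref{eq:first} give
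\[\hat g'=\hat g-\eta\hat\Theta+O_\prec(\eta^2)\,,\qquad\bar w_a'=w_a+\eta\,nw_a^2u_a^\T\hat\Theta u_a+O_\prec(\eta^2w_a)\,.\]
Therefore,
\[Q+\eta\Omega+W(\bar w')=I+\eta\big(\Omega+\mathcal S(\hat\Theta)\big)+O_\prec(\eta^2)\,,\qquad\hat g'q=q-\eta\hat\Theta q+O_\prec(\eta^2\norm q)\,.\]
The derivation of \eqref{eq:Dyson} used only $W(w)\preceq I$, the second identity in \eqref{eq:normal}, and the bounds \eqref{eq:apriori}. These bounds hold for the primed quantities up to a factor of two, since $R'_a\preceq R_a$ and $\hat g'-\hat g\prec\eta$. Hence the product of the last two expressions is $q+O_\prec(\eta^2\norm q)$. Comparing the terms of order $\eta$, we find that $E=\hat\Theta-\Theta$ satisfies
\begin{equation}\label{eq:linear}
Eq=\mathcal S(E)q+O_\prec(\eta\norm q)\,.
\end{equation}
Put $\psi_a=nw_a^2u_a^\T Eu_a$, so that $\mathcal S(E)=W(\psi)$. Taking $q=u_a$ in \eqref{eq:linear} gives $\psi_a=(J\psi)_a+O_\prec(\eta w_a)$, where $J_{ab}=nw_a^2(u_a^\T u_b)^2$. By Lemma~\ref{lem:fixed}(c), we have $\psi_a\prec\eta w_a$, and so $\mathcal S(E)\prec\eta$. Returning to \eqref{eq:linear}, we conclude that
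\begin{equation}\label{eq:second}
\sum_aw_a^2\norm{R[u_a,q]}_\F^2=\omega\,q^\T\hat\Theta q=q^\T\Gamma q+O_\prec\big(n^{-1/4}\omega\norm q^2\big)\,.
\end{equation}

\subsection{The excess risk}\label{sec:assemble}
Let $P=B[u_0][z_1\ \dotsm\ z_d]$, so that $S^{1/2}\theta^\infty=P\beta+B[u_0]\xi$. Changing the signs of some of the $z_a$ leaves $R$ unchanged and conjugates $P$ by a diagonal sign matrix. Thus $\E P$ and $\E(P-I)^\T(P-I)$ are diagonal, and
\begin{equation}\label{eq:decomp}
\mathcal E=\nu^2\,\E\norm{B[u_0]}_\F^2+\sum_b\beta_b^2\,\E\Big[(1-P_{bb})^2+\sum_{a\ne b}P_{ab}^2\Big]\,,\qquad\E\theta^\infty_b=\theta_b^\star\,\E P_{bb}\,.
\end{equation}

\subsubsection{The noise}
Row $a$ of $B[q]$ is $\hat w_az_a^\T R_a[u_a,q]$. By \eqref{eq:what} and \eqref{eq:first}, we may replace $\hat w_a$ by $w_a$ with relative error $O_\prec(n^{-1/2})$. Since $z_a$ is independent of $R_a$, the estimates \eqref{eq:HW}, \eqref{eq:loo}, and \eqref{eq:second} give, for every $\epsilon>0$,
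\begin{equation}\label{eq:noise}
\norm{B[q]}_\F^2\prec\omega\norm q^2\,,\qquad\E\norm{B[q]}_\F^2=q^\T\Gamma q+O\big(n^{-1/4+\epsilon}\omega\norm q^2\big)\,.
\end{equation}

\subsubsection{The signal}
The entry $P_{bb}$ is the left-hand side of \eqref{eq:term} with $a=b$ and $q=u_0$. Since $h_b=nw_bu_b^\T u_0$, it follows from \eqref{eq:first} that
\begin{equation}\label{eq:diag}
P_{bb}-h_b\prec\sqrt n\,w_b\norm{u_b}\norm{u_0}\le\sqrt{\Lambda/n}\,,\qquad|h_b|\le\sqrt\Lambda\,.
\end{equation}
Let $B_b[q]$ be $S\Phi^\T R_b(q\otimes I)$ with row $b$ set to zero. This matrix is independent of $z_b$. With $\mathbf e_b$ denoting a coordinate vector of $\mathbb R^d$, the identities \eqref{eq:SM} give
\begin{equation}\label{eq:Bb}
B[q]=B_b[q]+\big(\mathbf e_b-B_b[u_b]z_b\big)\,\big(\hat w_bz_b^\T R_b[u_b,q]\big)\,.
\end{equation}
The last factor has norm $O_\prec(\sqrt n\,w_b\norm{u_b}\norm q)$, which is $O_\prec(n^{-1/2})$ for $q=u_b$. Discarding row $b$ and using \eqref{eq:HW}, we get
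\[\norm{B_b[u_b]}_\F\le\norm{B[u_b]}_\F+O_\prec(n^{-1/2})\norm{B_b[u_b]}_\F\,.\]
Hence $\norm{B_b[u_b]z_b}\prec\sqrt\omega\norm{u_b}$ by \eqref{eq:noise}. Substituting this into \eqref{eq:Bb} yields
\begin{equation}\label{eq:BBb}
\norm{B[q]-B_b[q]}_\F\prec\sqrt{\omega/n}\,\norm q\,.
\end{equation}

Let $q_b=u_0-h_bu_b=(I-nw_bu_bu_b^\T)u_0$, and note that $\norm{q_b}\le\norm{u_0}$. By \eqref{eq:Bb} and \eqref{eq:diag}, the off-diagonal part of column $b$ of $P$ is
\[B_b[u_0]z_b-P_{bb}B_b[u_b]z_b=B_b[q_b]z_b+O_\prec\big(\sqrt{\Lambda/n}\big)\,.\]
Independence gives $\E\norm{B_b[q_b]z_b}^2=\E\norm{B_b[q_b]}_\F^2$. So by \eqref{eq:noise} and \eqref{eq:BBb},
\[\E\sum_{a\ne b}P_{ab}^2=q_b^\T\Gamma q_b+O(n^{-1/4+\epsilon}\Lambda)\,.\]
We insert this estimate, \eqref{eq:noise}, and \eqref{eq:diag} into \eqref{eq:decomp}, and take $\epsilon<1/20$. In the original basis the main terms are those of \eqref{eq:formula}, which proves Theorem~\ref{thm:main}.\qed

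\subsection{Vertex-transitive graphs}\label{sec:transitive}
By symmetry and uniqueness, all coordinates of $w(N)$ are equal, and we treat $w(N)$ as a scalar. Any function $F(L)$ of the Laplacian has constant diagonal $\int F\,\mathrm d\mu$. Thus \eqref{eq:fixed} becomes
\[\frac{w(N)}s+N\varphi\big(w(N)\big)=1\,,\qquad\varphi(x)=\int\frac x{\lambda^r+x}\,\mathrm d\mu(\lambda)\,.\]
Moreover, $g=(L^r+wI)^{-1}$, and
\begin{equation}\label{eq:scalar}
\Lambda=n\varphi(w)=1-\frac ws\,,\qquad\gamma:=nw^2(g^2)_{11}\le\Lambda\,,\qquad\Gamma=\frac{nw^2}{1-\gamma}\,g^2\,,
\end{equation}
where the last identity is checked by substitution in \eqref{eq:Gamma}. In particular, $|h_k|\le\Lambda<1$ and $\Gamma_{kk}=\gamma/(1-\gamma)$. Each quadratic form in the sum in \eqref{eq:formula} lies between $0$ and $4\Gamma_{11}$.

We next verify the hypotheses of Theorem~\ref{thm:main}, enlarging $C_0$ if necessary. Connectivity gives $\norm{L^\dagger}\le m^2$, so \eqref{eq:size} holds. Since the degree is bounded, $\varphi(x)\ge x/(C+x)$, and so $w(N)\le C/N$ for large $N$. Let $\alpha=D/(2r)$, and let $f(x)$ be $x^\alpha$, $x\log(1/x)$, or $x$ in cases (i), (ii), or (iii), respectively. From
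\[\varphi(x)=\int_0^\infty\frac{x}{(t+x)^2}\,\mu\{\lambda^r\le t\}\,\mathrm dt\]
and the dimension assumptions, we obtain
\begin{equation}\label{eq:phi}
cf(x)\le\varphi(x)\le1/m+Cf(x)\qquad\text{for }x\le1/2\,.
\end{equation}
For large $N\le m/2$, it follows that $w(N)$ is of order $\min\{s,N^{-1/\alpha}\}$, $\min\{s,1/(N\log N)\}$, or $\min\{s,1/N\}$ in the three cases. Hence \eqref{eq:regular} holds, and $|\mathcal E-\mathsf E|\le\varepsilon_n$.

\subsubsection{Proof of Theorem~\ref{thm:dimension}}
In all three cases,
\begin{equation}\label{eq:gammaLB}
\gamma=n\int\frac{w^2}{(\lambda^r+w)^2}\,\mathrm d\mu\ge\frac n4\,\mu\{\lambda^r\le w\}\,.
\end{equation}

(i) By \eqref{eq:gammaLB} and \eqref{eq:phi}, we have $\gamma\ge cn(1/m+w^\alpha)\ge c\Lambda$. Therefore $\mathsf E\ge c\Lambda\nu^2+(1-\Lambda)^2\norm\beta^2$. One of $\Lambda$ and $1-\Lambda$ is at least $1/2$, which proves the claim.

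(ii) Here $w\asymp1/(n\log n)$. Integration by parts gives $\gamma\le n/m+Cnw$, and \eqref{eq:gammaLB} gives $\gamma\ge cnw$. Thus $\Gamma_{11}\asymp1/\log n$. Also,
\[1-h_k=w+\tfrac12nw\,(e_1-e_k)^\T g\,(e_1-e_k)\,.\]
It remains to bound this quadratic form by $C\log(2+\dist(k))$ for $k\ne1$. Split $g$ according to whether $\lambda$ exceeds $\lambda_0=\dist(k)^{-2}$. The part above $\lambda_0$ contributes at most
\[4\int_{\lambda>\lambda_0}\lambda^{-r}\,\mathrm d\mu\le C\log(2+\dist(k))\,.\]
For any $F\ge0$ and any vertex $j$, we have
\[\sum_{j'\sim j}(e_j-e_{j'})^\T F(L)(e_j-e_{j'})=2\int\lambda F(\lambda)\,\mathrm d\mu\,.\]
By the triangle inequality along a shortest path, the remaining part therefore contributes at most $2\dist(k)^2\int_{(0,\lambda_0]}\lambda^{1-r}\,\mathrm d\mu\le C$.

(iii) Since $g\succeq cI$, we have $h_k=\Lambda-nw(g_{11}-g_{1k})\le\Lambda-cnw$ for $k\ne1$. By \eqref{eq:phi}, we also have $\Lambda\le1/4+Cnw$. So either $\Lambda\le1/2$ or $nw\ge1/(4C)$. In both cases $1-h_k$ is bounded below by a positive constant, and the claim follows from \eqref{eq:formula}.\qed

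\subsubsection{Proof of Theorem~\ref{thm:lattice}}
We have $\lambda(\zeta)\asymp\norm\zeta^2$ on $[-\pi,\pi]^D$, and $\lambda(\zeta)\sim\zeta^\T\Sigma\zeta$ near zero for some $\Sigma\succ0$. Counting frequencies shows that the family has dimension $D$. The case $D=2r$ thus follows from Theorem~\ref{thm:dimension}(ii) and dominated convergence. For the other cases we use
\[(g^i)_{0k}=\frac1m\sum_\zeta\frac{\cos(k^\T\zeta)}{(\lambda(\zeta)^r+w)^i}\,,\qquad i\in\{1,2\}\,.\]

Suppose that $D<2r$, so that $w\asymp n^{-1/\alpha}$. The substitution $\zeta=w^{1/(2r)}x$ produces a Riemann sum with mesh of order $(n/m)^{1/D}\to0$. Its summand is dominated by the integrable function $C/(1+\norm x^{2r})$. For fixed $k$, it follows that
\[w^{i-\alpha}(g^i)_{0k}\longrightarrow I_i=\frac1{(2\pi)^D}\int_{\mathbb R^D}\frac{\mathrm dx}{(1+(x^\T\Sigma x)^r)^i}=c\int_0^\infty\frac{t^{\alpha-1}}{(1+t)^i}\,\mathrm dt\,,\]
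with the same $c$ for both values of $i$. These beta integrals have ratio $I_2/I_1=1-\alpha$. Since $nwg_{00}=1-w\to1$, equation \eqref{eq:scalar} gives
\[h_k\to1\,,\qquad\gamma\to1-\alpha\,,\qquad\Gamma_{0k}\to\frac{1-\alpha}\alpha=\frac{2r}D-1\,.\]
Each bracket in \eqref{eq:formula} therefore tends to zero. The brackets are uniformly bounded, so the signal term vanishes by dominated convergence.

Suppose that $D>2r$, so that $w\asymp1/n$. The zero frequency contributes $1/(mw)\to0$ to both $g_{0k}$ and $w(g^2)_{00}$. The frequencies with $0<\norm\zeta\le t$ contribute at most $Ct^{D-2r}$ to each. Passing to the limit in the remaining Riemann sums, and then letting $t\to0$, gives $g_{0k}\to(2\pi)^{-D}\mathcal I(k)$ and $w(g^2)_{00}\to0$. Hence $h_k=\Lambda g_{0k}/g_{00}\to\mathcal I(k)/\mathcal I(0)$ and $\gamma\to0$. Dominated convergence in \eqref{eq:formula} completes the proof.\qed

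\subsection{Auxiliary lemma}
Inequalities between vectors are coordinatewise. The comparison argument below is the usual one for standard interference functions \cite{Yat95}.

\begin{lem}\label{lem:fixed}
Assume \eqref{eq:size}, and let $J_{ab}=nw_a^2\,g_{j(a),j(b)}^2$.
\begin{enumerate}
\item[(a)] For $0<N<d$, the map $T_N$ has a unique positive fixed point $w(N)$, which is nonincreasing in $N$. Moreover, $n^{-O(1)}\le w_a\le s_a$.
\item[(b)] If $x>0$ and $(1-\epsilon)T_n(x)\le x\le(1+\epsilon)T_n(x)$ with $0<\epsilon\le1/(12\kappa)$, then $|x-w|\le6\kappa\epsilon w$.
\item[(c)] We have $\sum_{i\ge0}J^iw\le4\kappa w$. Equation \eqref{eq:Gamma} has a unique solution, which is positive semidefinite.
\end{enumerate}
\end{lem}
\begin{proof}
The reciprocal of $e_j^\T(Q+W(x))^{-1}e_j$ is $\min\{f^\T(Q+W(x))f\colon f_j=1\}$, which is concave and nondecreasing in $x$. Hence so is every coordinate of $T_N$. For $0<\delta<1$ we have $Q+W(\delta x)\succeq\delta(Q+W(x))$ and $1/s_a<1/(\delta s_a)$. Thus $T_N(\delta x)>\delta T_N(x)$ in every coordinate.

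These properties imply a comparison principle: for $c>0$ and positive vectors $x$ and $x'$, if $x\le cT_N(x)$ and $x'\ge cT_N(x')$, then $x\le x'$. Otherwise $\delta=\min_ax_a'/x_a<1$, and $x'\ge cT_N(\delta x)>\delta x$ in every coordinate, a contradiction.

(a) For $f\in\mathbb R^m$, let $\bar f=d^{-1}\sum_af_{j(a)}$. Then $(f_j-\bar f)^2\le2\norm{Q^\dagger}f^\T Qf$ and $\delta d\bar f^2\le f^\T W(\delta\mathbf 1)f$. By the Cauchy--Schwarz inequality,
\[e_j^\T\big(Q+W(\delta\mathbf 1)\big)^{-1}e_j\le\frac1{\delta d}+2\norm{Q^\dagger}\,.\]
So $T_N(\delta\mathbf 1)\ge\delta\mathbf 1$ for $\delta=(1-N/d)/(\norm{S^{-1}}+2N\norm{Q^\dagger})$. The iterates of $T_N$ from this point increase and are bounded by $(s_a)_a$, so they converge to a fixed point with the stated bounds. Uniqueness and monotonicity in $N$ follow from the comparison principle.

(b) Let $t=w(n\rho)/2$. Then $w/(2\kappa)\le t\le w/2$, and $T_n(t)\ge T_{2n}(2t)\ge T_{n\rho}(2t)=2t$. Put $\delta=6\kappa\epsilon\le1/2$ and $x_\pm=w\pm\delta(w-t)$, so that $t\ge x_\pm/(3\kappa)$. Concavity along the line through $t$ and $w$ gives
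\[T_n(x_-)\ge x_-+\delta t\ge(1+2\epsilon)x_-\,,\qquad T_n(x_+)\le x_+-\delta t\le(1-2\epsilon)x_+\,.\]
Thus $x_-\le(1-\epsilon)T_n(x_-)$ and $x_+\ge(1+\epsilon)T_n(x_+)$. The comparison principle yields $x_-\le x\le x_+$.

(c) The nonnegative matrix $J$ is the Jacobian of $T_n$ at $w$. By concavity, $2t\le T_n(t)\le w+J(t-w)$, and hence
\[J(w-t)\le w-2t\le\Big(1-\frac1{2\kappa}\Big)(w-t)\,.\]
Since $w/2\le w-t\le w$, summing the geometric series proves the first claim. Equation \eqref{eq:Gamma} determines $\Gamma$ from the numbers $\psi_a=w_a^2(1+\Gamma_{j(a),j(a)})$, and it is equivalent to the system $\psi_a=w_a^2+(J\psi)_a$. This system has a unique solution, which is positive. Therefore $\Gamma=n\,gW(\psi)g\succeq0$.
\end{proof}

\end{document}
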